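\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title[The Optimal Dimension Dependence for Value Functions]{Nonsmooth and Nonconvex Two-Stage and Minimax Optimization with Inexact Oracles: The Optimal Dependence on the Dimension}
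\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract.}
A Goldstein stationary point of a Lipschitz function on $\R^n$ can be found with a number of gradient evaluations that does not depend on $n$. We show that this fails for the value functions of two-stage and minimax problems, even if the lower level is strongly convex and exact first-order information is available in both variables.

We then determine the dependence on $n$ for first-order oracles whose lower-level subgradients carry an arbitrarily small adversarial error. With the other parameters fixed and the lower-level dimension unrestricted, the complexity is $\widetilde\Theta(n^{9/8})$ for convex lower levels and $\widetilde\Theta(n^{3/4})$ for strongly convex ones. By comparison, a zeroth-order method wrapped around an inner subgradient solver spends on the order of $n^2$ and $n^{3/2}$ calls. The upper bounds cover stochastic composite problems. They come from a method that uses about $n^{1/4}$ inexact function values per iteration to decide where one hypergradient is evaluated. For exact oracles we prove lower bounds of $\widetilde\Omega(n)$ and $\widetilde\Omega(n^{1/2})$.\par}

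\section{Introduction}

Let $\xi$ be a random vector with values in $\Xi\subset\R^d$, and fix a sign $\varpi\in\{-1,1\}$. We study the stochastic composite problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ \phi(x)\triangleq\underbrace{\E\{V(x,\xi)\}}_{\triangleq f(x)}+r(x),\qquad V(x,\xi)\triangleq\varpi\min_{y\in\cY(\xi)}F(x,y,\xi).
\end{equation}
For $\varpi=1$ this is a two-stage stochastic program. For $\varpi=-1$ it is a minimax problem with payoff $-F$. The following conditions hold throughout.

\begin{assumption}\label{A}
There are known constants $D,\Delta>0$ and $\lambda\ge0$ such that:
\begin{itemize}
\item[\textbf{(A1)}] $F$ is Borel, $1$-Lipschitz in $x$, $1$-Lipschitz in $y$, and $\lambda$-strongly convex in $y$ (convex, if $\lambda=0$);
\item[\textbf{(A2)}] $\cY$ is a known measurable multifunction, whose values are nonempty convex compact subsets of $\R^m$ of diameter at most $D$;
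\item[\textbf{(A3)}] independent copies of $\xi$ can be drawn, and $\E|V(0,\xi)|<\infty$;
\item[\textbf{(A4)}] $r$ is a known closed proper convex function, and a point $x_0$ with $\phi(x_0)-\inf\phi\le\Delta$ is given.
\end{itemize}
\end{assumption}

Other Lipschitz constants reduce to $1$ by rescaling $x$ and $y$. No smoothness or weak convexity in $x$ is assumed.

\subsection{Prior work and core contributions}
Zhang et al.\ \cite{Zhang} showed that Goldstein stationary points \cite{Goldstein} of Lipschitz functions can be computed with dimension-free first-order complexity. Davis et al.\ \cite{Davis} extended this to standard oracles. Cutkosky, Mehta and Orabona \cite{CMO} obtained the optimal stochastic rate, and the same rate is now available with constraints and convex regularizers \cite{BK,LTY}. See \cite{Kornowski} for a noiseless lower bound. With function values alone, the factor $n^{3/2}$ of \cite{LZJ} was reduced to $n$ in \cite{KS}, and in \cite{LTY} for composite problems.

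These results need an oracle for the objective itself. In \eqref{P} there is only an oracle for $F$, and the inner problem is solved approximately. The \emph{hypergradient} $\varpi\nabla_xF(x,\tilde y,\xi)$ at an approximate solution $\tilde y$ may then be far from every nearby subgradient of $V(\cdot,\xi)$. Dimension-free guarantees are known for minimax problems that are smooth or weakly convex in $x$ \cite{LJJ,Rafique}. Without such structure, Pougkakiotis and Kalogerias \cite{PK} treat the inner solver as an inexact value oracle and apply a zeroth-order method. A related inexact zeroth-order scheme appears in constrained bilevel optimization \cite{KPWZS}, where a dimension-free rate is obtained under additional access to optimal multipliers.

The zeroth-order route is expensive. With the other parameters fixed, the method of \cite{PK} makes $O(n^{3/2})$ inner solves. It asks for accuracy $n^{-1/2}$ under a constant-bias condition, and $n^{-1}$ without it. Even an outer method making only $O(n)$ solves at accuracy $n^{-1/2}$ would spend on the order of $n^2$ inner subgradient steps, or $n^{3/2}$ under strong convexity. We ask how much of this cost belongs to the problem, when an algorithm may use derivatives of $F$ in any way it likes. Table \ref{tab} gives our answers.

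\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & $\lambda=0$ & $\lambda>0$\\
\midrule
$n$ inner solves at accuracy $n^{-1/2}$ & $n^2$ & $n^{3/2}$\\
Upper bound, exact or inexact oracle (Theorem \ref{thm:upper}) & $n^{9/8}$ & $n^{3/4}$\\
Lower bound, any positive error (Theorem \ref{thm:lower}) & $n^{9/8}$ & $n^{3/4}$\\
Lower bound, exact oracle (Theorem \ref{thm:exact}) & $n$ & $n^{1/2}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Calls to a first-order oracle for $F$, up to logarithms, with $m$ unrestricted and all other parameters fixed.}\label{tab}
\end{table}

In particular, no dimension-free method exists for \eqref{P}, and with inexact oracles the complexity of the convex case is superlinear in $n$. We know of no earlier lower bound that rules out dimension-free randomized first-order methods for this problem.

Several ingredients come from earlier work. Our outer loop and its output rule are those of Li, Tsuchiya and Yamanishi \cite{LTY}, who build on \cite{CMO}. We regularize the inner problem as in \cite{Nesterov} and smooth as in \cite{DBW}. Errors are cancelled by an approachability argument \cite{Blackwell}, and adaptivity is controlled by a change of measure, in the spirit of \cite{RZ}. The lower bounds hide a linear function in a thin slab, as in approximately convex optimization \cite{SV,RL}, and use maxima of randomly rotated affine functions \cite{NY,WS}. The new ingredients are the steering procedure of Section \ref{sec:upper} and the instance of Section \ref{sec:lower}, whose cutting planes carry confidence intervals for the hidden function.

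\subsection{Related applications}
Assumption \ref{A} describes models in which a nonsmooth network supplies the cost of a convex recourse problem, or is trained against a concave adversary. These are the convex lower-level cases of the two-stage and instantaneous minimax models in \cite[Section 5]{PK}. We require uniform Lipschitz bounds, and we do not require differentiability in $x$.

Section \ref{sec:prelim} collects background and defines the oracle. Section \ref{sec:term} fixes the termination criterion. Section \ref{sec:upper} presents and analyzes the algorithm, and Section \ref{sec:lower} proves the lower bounds. Sections \ref{sec:app} and \ref{sec:concl} contain applications and conclusions.

\subsection{Notation}
Norms are Euclidean, $\mathbb B$ is the closed unit ball of $\R^n$, and $\Pi_{\cV}$ is the orthogonal projection onto a subspace $\cV$. We write $|I|$ for the length of an interval and $a_+=\max\{a,0\}$. The letters $Z,Z',Z_i$ denote independent standard Gaussian vectors in $\R^n$, and $n\ge2$. In statements and proofs, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

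\section{Preliminaries}\label{sec:prelim}

\subsection{Clarke and Goldstein subdifferentials}
For a Lipschitz function $g$, the Clarke subdifferential $\bar\partial g(x)$ is the convex hull of the limits of gradients along sequences converging to $x$. Any null set may be avoided when taking these limits \cite{Clarke}. The Goldstein subdifferential is the compact convex set
\[
\bar\partial_\delta g(x)\triangleq\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\bar\partial g(x').
\]

\subsection{Gaussian smoothing and concentration}
For Lipschitz $g$, let $g_\sigma(x)\triangleq\E g(x+\sigma Z)$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\nabla g_\sigma(x)=\E\nabla g(x+\sigma Z)=\E\Big\{\frac{g(x+\sigma Z)-g(x-\sigma Z)}{2\sigma}Z\Big\}.
\end{equation}
Hence $\|\nabla g_\sigma\|\le\sup|g|/\sigma$. If $g$ is $1$-Lipschitz, then $\nabla g_\sigma$ is $\sigma^{-1}$-Lipschitz \cite{DBW}.

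We use three standard facts from \cite{BLM}. First, if $g$ is $1$-Lipschitz, then $g(Z)-\E g(Z)$ is sub-Gaussian with variance factor $1$. Second, if $u$ is uniform on the unit sphere of $\R^p$ and $e$ is a unit vector, then $\mathbb P(|\ip ue|\ge t)\le2e^{-pt^2/2}$. Third, for probability measures $\mathbb P,\mathbb P_0$ and a random variable $X\ge0$,
\begin{equation}\label{eq:dv}
\E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log\E_{\mathbb P_0}e^X.
\end{equation}

\subsection{Inexact first-order oracle}
\begin{definition}[$\kappa$-oracle]\label{def:oracle}
Let $\kappa\ge0$. Given a drawn scenario $\xi$ and a point $(x,y)\in\R^n\times\cY(\xi)$, a $\kappa$-oracle returns a number within $\kappa$ of $F(x,y,\xi)$, an element of $\bar\partial F(\cdot,y,\xi)(x)$, and a vector $g$ with $\|g\|\le1$ such that
\[
F(x,y',\xi)\ge F(x,y,\xi)+\ip g{y'-y}-\kappa\qquad\text{for all }y'\in\cY(\xi).
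\]
Subject to these conditions, the answer may depend on all queries made so far.
\end{definition}

Thus $g$ is an approximate subgradient in the usual sense of convex analysis. Fix a measurable selection $y_0(\xi)\in\cY(\xi)$. For $\nu>0$, set
\begin{equation}\label{eq:reg}
F^{[\nu]}(x,y,\xi)\triangleq\E_ZF\big(x+\nu\sqrt{2/n}\,Z,y,\xi\big)+\frac{\nu}{D^2}\|y-y_0(\xi)\|^2 .
\end{equation}
This function is $1$-Lipschitz in $x$, and $|F^{[\nu]}-F|\le3\nu$.

\begin{lemma}[Inner solves]\label{lem:inner}
Let $\mu=\lambda/2+2\nu/D^2$, and let $\tau>0$ satisfy $\tau\ge\kappa$. With $O(1+(\mu^{-1}+\nu)/\tau)$ calls one can compute $\tilde y\in\cY(\xi)$ whose expected optimality gap for $F^{[\nu]}(x,\cdot,\xi)$ is at most $3\tau$.
\end{lemma}
\begin{proof}
Apply the inequality of Definition \ref{def:oracle} at $(y+y')/2$ and use strong convexity. This gives
\[
F(x,y',\xi)\ge F(x,y,\xi)+\ip g{y'-y}+\tfrac\lambda4\|y'-y\|^2-2\kappa .
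\]
Query at a fresh Gaussian perturbation of $x$ and add the gradient of the quadratic term in \eqref{eq:reg}. The result has norm at most $1+2\nu/D$. Its conditional mean satisfies the $\mu$-strong convexity inequality for $F^{[\nu]}$ up to $2\kappa$. The analysis of the projected stochastic subgradient method with weighted averaging in \cite{LSB} uses only these two properties. After $K$ steps it gives an expected gap of at most $2(1+2\nu/D)^2/(\mu(K+1))+2\kappa$. Finally, $(1+2\nu/D)^2/\mu\le2/\mu+4\nu$.
\end{proof}

\section{Termination criterion and complexity measure}\label{sec:term}

\begin{definition}
For $\delta>0$ and $x\in\operatorname{dom}r$, the stationarity residual of \eqref{P} is
\[
\mathcal S_\delta(x)\triangleq\dist\big(0,\bar\partial_\delta f(x)+\partial r(x)\big).
\]
\end{definition}

For $r=0$, the inequality $\mathcal S_\delta(x)\le\epsilon$ is $(\delta,\epsilon)$-Goldstein stationarity. An algorithm may be randomized, and it accesses $F$ only through the oracle. Its cost is the number of oracle calls, and its goal is an output $\hat x$ with $\E\mathcal S_\delta(\hat x)\le\epsilon$. Computations that involve only $r$ or $\cY(\xi)$ are not counted. Our matching bounds are stated in terms of
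\[
\mathcal Q_n\triangleq\min\Big\{\frac{n^{9/8}D^2}{\delta^2},\ \frac{n^{3/4}}{\lambda\delta}\Big\},
\]
where the second entry is $+\infty$ if $\lambda=0$.

\section{A steered hypergradient method for \eqref{P}}\label{sec:upper}

A Gaussian cloud of radius $\delta$ has width $\delta/\sqrt n$ in each direction. An error of that size in the value function can therefore corrupt its averaged gradient. We tolerate much larger errors by stretching the cloud in one direction, namely that of the gradient error accumulated so far. This direction is unknown, and estimating it by finite differences would take about $n$ function values. Stretching the cloud along it by a factor $\ell$ turns out to take only about $\ell^2$.

Let $k$ be a large integer, to be fixed in Theorem \ref{thm:upper}. Put
\begin{gather*}
\beta=1/k,\qquad L=\lceil\tfrac18\log_2n\rceil,\qquad R=\delta/3,\qquad\sigma=\beta\delta/\sqrt n,\\
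\nu_l=2^l\beta\sigma,\qquad\varsigma=\nu_L/\sqrt n,\qquad\rho=2^L\varsigma .
\end{gather*}
Then $\beta^2\delta n^{-3/4}\le\rho\le4\beta\sigma$. For $0\le l\le L$, define
\[
F^l=F^{[\nu_l]},\qquad V^l(x,\xi)=\varpi\min_{y\in\cY(\xi)}F^l(x,y,\xi),\qquad f^l=\E V^l(\cdot,\xi).
\]
These functions are $1$-Lipschitz in $x$, and $|f^l-f|\le3\nu_l$.

\begin{definition}[Probe]
A \emph{probe} for $v\in\R^n$ is a function $\mathsf a(z,\zeta)$, odd and $5$-Lipschitz in $z$, such that $\E\{\mathsf a(Z,\zeta)Z\}=v$. Here $\zeta$ is an auxiliary random element independent of $Z$. We require a routine that evaluates $\mathsf a(z,\zeta)$ with mean absolute error $O(\beta^3)$, conditionally on its input and on the past.
\end{definition}

Given a probe for $v$ and an integer $\ell\ge1$, the procedure $\textsc{Steer}(v,\ell)$ is as follows.
\begin{enumerate}
\item Draw $N=\ell^2\beta^{-4}$ independent pairs $(Z_i,\zeta_i)$. Let $\bZ\in\R^{N\times n}$ have rows $Z_i^\top$.
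\item Evaluate the probe at each pair and clip the results to $[-1/\beta,1/\beta]$, obtaining $\tilde a\in\R^N$.
\item Draw $G\sim\mathcal N(0,I_N)$. For $\theta\in[0,1]$, let $G_\theta=G+\theta\beta^2\tilde a$ and $Y_\theta=\bZ^\top G_\theta/\|G_\theta\|$. Return $Y=Y_\vartheta$, with $\vartheta$ uniform on $[0,1]$.
\end{enumerate}

Each block of Algorithm \ref{alg} generates points $p_j$, vectors $g_j$ and displacements $u_j$. In terms of these, define for $1\le l\le L$
\begin{gather*}
d_j^l=\nabla f^{l-1}_\sigma(p_j)-\nabla f^l_\sigma(p_j),\qquad d_j^*=\nabla f^L_\sigma(p_j)-g_j,\\
b_j^l=\frac1k\sum_{i<j}d_i^l,\qquad b_j^*=\frac1k\sum_{i<j}d_i^*,\qquad v_j=2b_j^*+\frac{\sqrt\beta}{R}u_j .
\end{gather*}
The algorithm never computes these vectors. It only uses probes for them, which Lemma \ref{lem:probe} provides.

\renewcommand{\thealgorithm}{SHG}
\begin{algorithm}[ht]
\caption{Steered HyperGradient method}\label{alg}
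\begin{algorithmic}
\State \textbf{Input:} $x_0$, $\delta$, and integers $k,T$.
\For{$t=0,\ldots,T-1$}
\State Set $x=x_t$ and choose $u_1\in\argmin_{\|u\|\le R}r(x+u)$.
\For{$j=1,\ldots,k$}
\State For $l=L,L-1,\ldots,1$, in this order, set $Y^l=\textsc{Steer}(b_j^l,2^l)$.
\State Draw $s$ uniformly from $[0,1]$ and set $p_j=x+su_j+\sigma\sum_{l=1}^LY^l$.
\State Draw $Z,\xi$ and set $q_j=p_j+\sigma Z$.
\State Compute $\tilde y$ for $F^L(q_j,\cdot,\xi)$ by Lemma \ref{lem:inner}, with $\tau=\beta\rho$.
\State Set $Y=\textsc{Steer}(\varpi v_j,2^L)$, draw $Z'$, and query $g_j=\varpi\nabla_xF(q_j+\varsigma(Y+Z'),\tilde y,\xi)$.
\State Set $u_{j+1}=\argmin_{\|u\|\le R}\{\ip{g_j}u+r(x+u)+\frac{\sqrt k}{4R}\|u-u_j\|^2\}$.
\EndFor
\State Set $\bar g=\frac1k\sum_jg_j$ and $\hat x_t=x+\hat u$, where $\hat u\in\argmin_{\|u\|\le R}\{\ip{\bar g}u+r(x+u)\}$.
\State Set $x_{t+1}=x+u_J$, with $J$ uniform on $\{1,\ldots,k\}$.
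\EndFor
\State \Return $\hat x=\hat x_{t^*}$, with $t^*$ uniform on $\{0,\ldots,T-1\}$.
\end{algorithmic}
\end{algorithm}

The gradient defining $g_j$ exists almost surely because $Z'$ has a density, and $\|g_j\|\le1$.

\subsection{Technical results}
The first lemma describes the output of \textsc{Steer}. It allows the evaluation errors to depend on all of $\bZ$, and it allows later runs to depend on earlier ones through the oracle.

\begin{lemma}[Steering]\label{lem:steer}
Let $\beta$ be smaller than a suitable absolute constant, and let $Y=\textsc{Steer}(v,\ell)$. Suppose that this run is followed by further runs, with probes fixed beforehand, whose squared lengths sum to at most $\ell^2$. Let $Y^+$ be the sum of their outputs, with $Y^+=0$ if there are none. Then $\E\|Y\|^2\le C(n+\ell^2)$. Moreover, every fixed $1$-Lipschitz function $\chi\in C^1(\R^n)$ satisfies
\begin{equation}\label{eq:steer}
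\E\ip{\nabla\chi(Y+Y^+)}v=\frac1\ell\,\E\big\{\chi(Y_0+\ell v+Y^+)-\chi(Y_0+Y^+)\big\}+O(\beta),
\end{equation}
and $Y_0$ is a standard Gaussian vector.
\end{lemma}
\begin{proof}
Let $a_i=\mathsf a(Z_i,\zeta_i)$ be the exact probe values. They are centered and sub-Gaussian, so clipping changes them by at most $\beta(\E a_i^4)^{1/2}=O(\beta)$ in $L^2$. The clipped exact value and $\tilde a_i$ differ by at most $2/\beta$, and by $O(\beta^3)$ in mean. Therefore
\begin{equation}\label{eq:aerr}
\E\|\tilde a-a\|^2\le C\beta^2N,\qquad\E\|\tilde a\|^2\le CN .
\end{equation}

Fix $\theta\in[0,1]$ and a measurable map $\Gamma\colon\R^n\to\mathbb B$. Put $\gamma=\Gamma(Y_\theta+Y^+)$ and $\dot Y_\theta=dY_\theta/d\theta$. We claim that
\begin{equation}\label{eq:velocity}
\E\ip{\dot Y_\theta}\gamma=\ell\,\E\ip v\gamma+O(\beta\ell).
\end{equation}
Write $w=G_\theta/\|G_\theta\|$ and $M=(I-ww^\top)\bZ$, so that $\ip{\dot Y_\theta}\gamma=\beta^2\ip{\tilde a}{M\gamma}/\|G_\theta\|$. With a fresh Gaussian vector $Z'$, set $\bZ^\circ=M+wZ'^\top$. Let $a_i^\circ=\mathsf a(Z_i^\circ,\zeta_i)$, where $Z_i^\circ$ is the $i$-th row of $\bZ^\circ$.

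\emph{Step 1: a reference law.} Let $\mathbb P_0$ be the law obtained when $G_\theta$, and its counterpart in each later run, is replaced by an independent standard Gaussian vector. Step (3) of \textsc{Steer} influences no query made during these runs. Conditioning on the data of steps (1) and (2), and using \eqref{eq:aerr} for each run, gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le C\ell^2\le C\beta^2N .
\end{equation}

Under $\mathbb P_0$ and given $w$, the vector $Y_\theta=\bZ^\top w$ is standard Gaussian and independent of $M$. Also, $Y^+$ is independent of $(w,\bZ,(\zeta_i),Z')$. Thus $\bZ^\circ$ is a standard Gaussian matrix, and $(\bZ^\circ,(\zeta_i))$ is independent of $\gamma$. Set $X=\ip{a^\circ}{\bZ^\circ\gamma}-N\ip v\gamma$. Then
\begin{equation}\label{eq:mgf}
\E_{\mathbb P_0}e^{\|\bZ^\circ\gamma\|^2/4}\le2^{N/2},\qquad
\E_{\mathbb P_0}e^{\beta|X|}\le2e^{C\beta^2N},\qquad
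\E_{\mathbb P_0}e^{c\|a-a^\circ\|^2}\le2 .
\end{equation}
The first bound is a Gaussian integral. The second holds because, given $\gamma$, $X$ is a sum of $N$ independent centered variables with bounded sub-exponential norms. For the third, condition on $w$, $M$ and $(\zeta_i)$. Then $a_i$ and $a_i^\circ$ are the values of one $5|w_i|$-Lipschitz function at the independent Gaussian vectors $Y_\theta$ and $Z'$. So $a_i-a_i^\circ=w_i\eta_i$ with $\E_{\mathbb P_0}e^{c\eta_i^2}\le2$ conditionally, and Jensen's inequality with weights $w_i^2$ applies.

\emph{Step 2: return to the true law.} Since $\beta^2N\ge1$, inequalities \eqref{eq:dv}, \eqref{eq:kl} and \eqref{eq:mgf} yield
\[
\E\|\bZ^\circ\gamma\|^2\le CN,\qquad\E|X|\le C\beta N,\qquad\E\|a-a^\circ\|^2\le C\beta^2N .
\]
The same argument, applied to $\|Y_\theta\|^2/4$, proves the bound on $\E\|Y\|^2$. We have $M\gamma=\bZ^\circ\gamma-w\ip{Z'}\gamma$ and $\E\ip{Z'}\gamma^2\le1$. By \eqref{eq:aerr} and the Cauchy--Schwarz inequality,
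\[
\E\|M\gamma\|^2\le CN,\qquad\E\ip{\tilde a}{M\gamma}=N\,\E\ip v\gamma+O(\beta N).
\]

It remains to treat the factor $1/\|G_\theta\|$. Condition on $\tilde a$. Clipping ensures $\|\beta^2\tilde a\|\le\beta\sqrt N$, so $\E(\|G_\theta\|-\sqrt N)^4\le C\beta^4N^2$. A noncentral chi-square variable stochastically dominates the central one, so $\E\|G_\theta\|^{-4}\le CN^{-2}$. Hence $\E\{(\sqrt N/\|G_\theta\|-1)^2\mid\tilde a\}\le C\beta^2$. Another application of Cauchy--Schwarz gives
\[
\E\ip{\dot Y_\theta}\gamma=\frac{\beta^2}{\sqrt N}\big(N\,\E\ip v\gamma+O(\beta N)\big).
\]
This is \eqref{eq:velocity}, because $\beta^2\sqrt N=\ell$.

\emph{Step 3: integration.} Integrate \eqref{eq:velocity} over $\theta$ with $\Gamma=\nabla\chi$. This gives
\[
\E\{\chi(Y_1+Y^+)-\chi(Y_0+Y^+)\}=\ell\,\E\ip{\nabla\chi(Y+Y^+)}v+O(\beta\ell).
\]
Next, differentiate $\chi(Y_\theta+(1-\theta)\ell v+Y^+)$ in $\theta$, and use \eqref{eq:velocity} with $\Gamma=\nabla\chi(\cdot+(1-\theta)\ell v)$. This gives $\E\chi(Y_1+Y^+)=\E\chi(Y_0+\ell v+Y^+)+O(\beta\ell)$, and \eqref{eq:steer} follows. Finally, $Y_0$ is standard Gaussian because $G$ is independent of $\bZ$.
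\end{proof}

In the rest of this section we assume that $\kappa\le\beta^4\delta n^{-3/4}$. Then $\kappa\le\min\{\beta^3\sigma,\beta\rho\}$.

\begin{lemma}[Cost of an iteration]\label{lem:probe}
Conditionally on the iterations preceding iteration $j$, the vectors $b_j^l$ and $\varpi v_j$ have probes. With these probes, iteration $j$ makes $O(\beta^{-10}(\mathcal Q_n+n^{3/8}))$ oracle calls.
\end{lemma}
\begin{proof}
Let $\zeta=(i,\xi)$, with $i$ uniform on $\{1,\ldots,k\}$. For $i<j$, put
\[
\mathsf a^l(z,\zeta)=\frac{V^l(p_i+\sigma z,\xi)-V^l(p_i-\sigma z,\xi)}{2\sigma},\qquad\mathsf a^*(z,\zeta)=\ip{g_i}z,
\]
and let both be zero for $i\ge j$. By \eqref{eq:stein}, the function $\mathsf a^{l-1}-\mathsf a^l$ has the required mean for $b_j^l$. Likewise, $2(\mathsf a^L-\mathsf a^*)+\sqrt\beta\ip{u_j}z/R$ has the required mean for $v_j$. Both are odd and $5$-Lipschitz in $z$.

To evaluate $V^l$, apply Lemma \ref{lem:inner} with $\tau=\beta^3\sigma$, and estimate the expectation in \eqref{eq:reg} from $\beta^{-4}$ samples. One exact sample has standard deviation at most $\nu_l\sqrt{2/n}\le3\beta\sigma$. The mean absolute error is therefore $O(\beta^3\sigma)$, as required.

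A run of length $2^l$ makes $4^l\beta^{-4}$ probe evaluations, involving only levels $l-1$ and $l$. Substituting the parameters into Lemma \ref{lem:inner} bounds its cost by
\[
C\beta^{-10}\Big(8^l+\min\Big\{\frac{2^lnD^2}{\delta^2},\frac{4^l\sqrt n}{\lambda\delta}\Big\}\Big).
\]
Since $2^L\le2n^{1/8}$, the sum over all runs has the stated order. Finally, $\nu_L$ is of order $\beta^2\delta n^{-3/8}$ and $\beta\rho\ge\beta^3\delta n^{-3/4}$. So computing $\tilde y$ costs $O(\beta^{-5}(\mathcal Q_n+n^{3/8}))$.
\end{proof}

\begin{lemma}[The errors cancel]\label{lem:cancel}
In every block, $\E\|b^l_{k+1}\|\le C\sqrt\beta$ for $1\le l\le L$, and
\begin{equation}\label{eq:cancel}
\E\|b^*_{k+1}\|+\frac1{Rk}\sum_{j=1}^k\E\ip{d_j^*}{u_j}\le C\sqrt\beta .
\end{equation}
\end{lemma}
\begin{proof}
Fix $j$ and $l$. Condition on the past, on $s$, and on the runs with indices above $l$. Apply Lemma \ref{lem:steer} with $Y^+=\sum_{l'<l}Y^{l'}$ and
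\[
\chi(z)=\frac1{2\sigma}\big(f^{l-1}_\sigma-f^l_\sigma\big)\Big(x+su_j+\sigma\sum_{l'>l}Y^{l'}+\sigma z\Big).
\]
This is allowed because $\sum_{l'<l}4^{l'}\le4^l$. Since $|\chi|\le3\nu_l/\sigma=3\beta2^l$, we obtain $\E\ip{d_j^l}{b_j^l}\le C\beta$. As $\|d_j^l\|\le2$ and $k=1/\beta$,
\[
\E\|b^l_{k+1}\|^2=\frac2k\sum_j\E\ip{d_j^l}{b_j^l}+\frac1{k^2}\sum_j\E\|d_j^l\|^2\le C\beta .
\]

For \eqref{eq:cancel}, condition on everything up to and including the computation of $\tilde y$. Apply Lemma \ref{lem:steer} to the last run, with $Y^+=0$ and $\chi(z)=\varsigma^{-1}\E_{Z'}F(q_j+\varsigma(z+Z'),\tilde y,\xi)$. The vector $\varsigma(Y_0+Z')$ has the law of the perturbation in the definition of $F^L$. Hence the conditional mean of $\ip{g_j}{v_j}$ is
\[
\frac{F^L(q_j+\varpi\rho v_j,\tilde y,\xi)-F^L(q_j,\tilde y,\xi)}\rho+O(\beta).
\]
The first value in the numerator is at least $\varpi V^L(q_j+\varpi\rho v_j,\xi)$. The second exceeds $\varpi V^L(q_j,\xi)$ by at most $3\beta\rho$ in expectation. Averaging over $\tilde y$, $Z$ and $\xi$ gives
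\[
\E\ip{g_j}{v_j}\ge\frac\varpi\rho\,\E\big\{f^L_\sigma(p_j+\varpi\rho v_j)-f^L_\sigma(p_j)\big\}-C\beta\ge\E\ip{\nabla f^L_\sigma(p_j)}{v_j}-C\beta .
\]
The last step uses $\|v_j\|\le5$, the $\sigma^{-1}$-smoothness of $f^L_\sigma$, and $\rho\le4\beta\sigma$. Thus $\E\ip{d_j^*}{v_j}\le C\beta$. Averaging over $j$ and expanding $\|b^*_{k+1}\|^2$ as above, we find
\[
\E\|b^*_{k+1}\|^2+\frac{\sqrt\beta}{Rk}\sum_j\E\ip{d_j^*}{u_j}\le C\beta .
\]
Divide by $\sqrt\beta$ and use $a^2/\sqrt\beta\ge a-\sqrt\beta/4$.
\end{proof}

\subsection{Convergence analysis}
\begin{theorem}\label{thm:upper}
Let Assumption \ref{A} hold, and let $\delta>0$ and $\epsilon\in(0,1]$. Take $T=\lceil6\Delta/(\delta\epsilon)\rceil$ and $k=\lceil C_0L^2/\epsilon^2\rceil$, where $C_0$ is a sufficiently large absolute constant. With any $\kappa$-oracle such that $0\le\kappa\le\delta k^{-4}n^{-3/4}$, Algorithm \ref{alg} returns $\hat x$ satisfying $\E\mathcal S_\delta(\hat x)\le\epsilon$. It makes at most
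\[
C\Big(1+\frac\Delta{\delta\epsilon}\Big)\Big(\frac{\log n}\epsilon\Big)^{22}\big(\mathcal Q_n+n^{3/8}\big)
\]
oracle calls, whatever the value of $m$.
\end{theorem}
\begin{proof}
Fix a block with anchor $x=x_t$, and let $e_j=q_j-x-su_j$. This perturbation is independent of $s$, and Lemma \ref{lem:steer} gives $\E\|e_j\|\le CL\sigma\sqrt n\le CL\beta R$. Integration over $s$ yields
\begin{align}
\E\ip{\nabla f^L_\sigma(p_j)}{u_j}&=\E\{f^L(x+u_j+e_j)-f^L(x+e_j)\}\notag\\
&\ge\E\{f(x+u_j)-f(x)\}-CL\beta R.\label{eq:segment}
\end{align}

Let $h_j(u)=\ip{g_j}u+r(x+u)-r(x)$, and put $\Gamma=-\frac1{Rk}\sum_jh_j(\hat u)\ge0$. The update of $u_j$ is composite mirror descent with step $\alpha=2R/\sqrt k$. By the bound of \cite{COMID}, its regret against $\hat u$ is at most
\[
\frac{\|\hat u-u_1\|^2}{2\alpha}+\frac\alpha2\sum_j\|g_j\|^2+r(x+u_1)-r(x+u_{k+1})\le2R\sqrt k,
\]
where we used the choice of $u_1$. Hence $\frac1k\sum_jh_j(u_j)\le-R\Gamma+2R\sqrt\beta$. Since $\nabla f^L_\sigma(p_j)=g_j+d_j^*$, combining this with \eqref{eq:cancel} and \eqref{eq:segment} gives
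\begin{equation}\label{eq:descent}
\E\big\{\Gamma+\|b^*_{k+1}\|\big\}\le\frac{\E\{\phi(x_t)-\phi(x_{t+1})\}}R+CL\sqrt\beta .
\end{equation}

We now bound the residual. Optimality of $\hat u$ gives $-\bar g-\mu\hat u\in\partial r(\hat x_t)$ for some $\mu\ge0$, with $\mu=0$ unless $\|\hat u\|=R$. The subgradient inequality at $x$ gives $\mu\|\hat u\|^2\le R\Gamma$. Thus $\dist(-\bar g,\partial r(\hat x_t))\le\Gamma$. Next,
\[
\bar g=\frac1k\sum_j\nabla f^0_\sigma(p_j)-\sum_{l=1}^Lb^l_{k+1}-b^*_{k+1},\qquad\|\nabla f^0_\sigma-\nabla f_\sigma\|\le\frac{3\nu_0}\sigma=3\beta .
\]
By \eqref{eq:stein}, the expected distance from $\nabla f_\sigma(p_j)$ to $\bar\partial_{2R}f(x)$ is at most $2\mathbb P(\|e_j\|>R)\le CL\beta$. This set is convex and is contained in $\bar\partial_\delta f(\hat x_t)$. Lemma \ref{lem:cancel} now gives
\[
\E\mathcal S_\delta(\hat x_t)\le\E\big\{\Gamma+\|b^*_{k+1}\|\big\}+CL\sqrt\beta .
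\]
Insert \eqref{eq:descent} and average over $t$. We obtain $\E\mathcal S_\delta(\hat x)\le\Delta/(RT)+CL\sqrt\beta\le\epsilon$. There are $Tk$ iterations, and Lemma \ref{lem:probe} bounds the cost of each.
\end{proof}

\begin{remark}
The exponents come from balancing two costs. Regularize at level $\nu$ and fix the other parameters. For $\lambda=0$, steering takes $n\nu^2$ solves of cost $\sqrt n/\nu$ each. The hypergradient takes one solve at accuracy $\nu^2$, of cost $\nu^{-3}$. The two totals agree at $\nu=n^{-3/8}$, where both equal $n^{9/8}$. For $\lambda>0$, both are smaller by a factor $\nu$. We have not tried to reduce the large power of $1/\epsilon$.
\end{remark}

\section{Lower bounds for \eqref{P}}\label{sec:lower}

The hard instances have one scenario, $r=0$ and $x_0=0$. Symbols introduced from here on are independent of those in Section \ref{sec:upper}. We first take $\cY$ to be the unit ball and allow a Lipschitz constant of order $\Lambda$ in $y$. We rescale at the end. Put
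\begin{gather*}
\theta=\frac{\log n}{\sqrt n},\qquad\nu=2n^{1/8}\theta,\qquad R=\nu\log n,\qquad\eta=\nu R,\qquad h=n^{-2},\\
A=\frac{200\nu}\Lambda,\qquad B=\frac\Lambda{2A},\qquad k=\Big\lfloor\frac B{8\theta}\Big\rfloor,\qquad Q=\Big\lfloor\frac B{16\eta}\Big\rfloor=\Big\lfloor\frac{\Lambda^2n^{9/8}}{51200\log^4n}\Big\rfloor ,
\end{gather*}
where $\nu\le\Lambda\le n$. Throughout, $n$ exceeds a large absolute constant. Each of $h,\eta,\theta,\nu,1$ is then much smaller than the next, and
\begin{equation}\label{eq:params}
k\ge1,\qquad Q/k\le\theta/\eta\le n^{1/4},\qquad A^2Q\le n,\qquad A^2B=100\nu,\qquad Q\le n^4 .
\end{equation}

\smallskip\noindent\textbf{A feature map.}
For $x\in\mathbb B$, let $\iota(x)=(x/2,\sqrt{1-\|x\|^2/4})$. Let $\psi(x)$ be the tensor power of $\iota(x)$ of order $\lceil\nu^{-2}\rceil$. It is a unit vector in a finite-dimensional space $H_0$. The map $\iota$ is $3^{-1/2}$-Lipschitz, and $0\le\ip{\iota(x)}{\iota(z)}\le1-\|x-z\|^2/8$. With $w(x,z)=e^{-\|x-z\|/\nu}$, it follows that
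\begin{equation}\label{eq:kernel}
\|\psi(x)-\psi(z)\|\le\frac{\|x-z\|}\nu,\qquad0\le\ip{\psi(x)}{\psi(z)}\le e^{-\|x-z\|^2/(8\nu^2)}\le e^2w(x,z).
\end{equation}
Let $w_0=(w-1/n)_+$, which vanishes when $\|x-z\|\ge R$.

\smallskip\noindent\textbf{The pieces.}
Fix a finite $h$-net $\mathcal Z$ of $\mathbb B$, and the grid $\cT=\{-\nu,-\nu+h,\ldots\}\cap[-\nu,\nu]$. A closed interval with midpoint in $\cT$ is \emph{coarse} if its length is $4\theta$, and \emph{fine} if its length is $8\eta$. For $j=1,\ldots,Q$, a \emph{piece of generation $j$} is a tuple $\omega=(j,z,\tau,I,S,s)$ consisting of
\begin{itemize}
\item a location $z\in\mathcal Z$, a level $\tau\in\cT$, and a coarse or fine interval $I$;
\item a set $S$ of pieces of earlier generations, its \emph{parents}, with $\sum_{i\in S}|I_i|\le B$;
\item signs $s\in\{-1,1\}^S$.
\end{itemize}
Subscripts indicate the piece to which an entry belongs. The set $\Omega$ of all pieces is finite. Let $H=H_0\oplus\R^\Omega$, let $e_\omega$ be the coordinate vectors of $\R^\Omega$, and write $y_\omega=\ip{e_\omega}y$. For $x\in\mathbb B$ and $y\in H$, define
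\begin{align*}
v_\omega&=2(\tau-2\nu)\psi(z)+A\sum_{i\in S}s_i\,w_0(z,z_i)\,\big|I_i\cap[\tau,\infty)\big|\,e_i+\Lambda e_\omega,\\
P_\omega(x,y)&=\ip{v_\omega}y-(\tau-2\nu)-11\|x-z\| .
\end{align*}
Note that $\|v_\omega\|\le6\nu+AB+\Lambda\le8\Lambda$.

\smallskip\noindent\textbf{The instance.}
The hidden data are a unit vector $u\in\R^n$ and a linear isometry $W\colon H\to\R^m$. Let $t(x)$ be $\ip ux$ clipped to $[-\nu,\nu]$. A piece is \emph{admissible} if $\tau\le t(z)$. The \emph{floor} is
\[
P_0(x,y)=t(x)-\nu-\nu\ip{\psi(x)}y .
\]
Let $P$ be the maximum of $P_0$ and all admissible $P_\omega$. With $\bar x$ denoting the projection of $x$ onto $\mathbb B$, set
\begin{equation}\label{eq:instance}
F(x,y)=P(\bar x,W^\top y)+\frac\nu2\|y\|^2+\ip u{\bar x}-t(\bar x)+2\varpi(\|x\|-1)_+ .
\end{equation}

The mechanism is as follows. To lower $F(x,\cdot)$, an algorithm has to move along $\psi(\bar x)$. It receives this direction only together with coordinates $e_i$. The intervals attached to those coordinates make low levels $\tau$ win the maximum. The constraint $\tau\le t(z)$ then stays inactive, so derivatives do not reveal $u$.

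\subsection{Technical results}
\begin{lemma}[The value function]\label{lem:value}
The function $F$ is $14$-Lipschitz in $x$. It is $9\Lambda$-Lipschitz and $\nu$-strongly convex in $y$. Up to an additive constant,
\begin{equation}\label{eq:f}
f(x)=\varpi\ip u{\bar x}+2(\|x\|-1)_+ .
\end{equation}
Moreover, $f(0)-\inf f=1$, and $\mathcal S_{1/8}(x)\ge1/8$ whenever $|\ip u{\bar x}|\le1/8$.
\end{lemma}
\begin{proof}
The regularity bounds follow from \eqref{eq:kernel} and \eqref{eq:instance}. We have
\[
P_0(\bar x,W^\top y)+\tfrac\nu2\|y\|^2=t(\bar x)-\tfrac32\nu+\tfrac\nu2\|y-W\psi(\bar x)\|^2 .
\]
If $\omega$ is admissible and $a=\|\bar x-z\|$, then
\[
P_\omega(\bar x,\psi(\bar x))=\tau-2\nu+2(2\nu-\tau)\big(1-\ip{\psi(z)}{\psi(\bar x)}\big)-11a\le t(\bar x)-2\nu+a+6a-11a .
\]
This is at most $P_0(\bar x,\psi(\bar x))=t(\bar x)-2\nu$. So $W\psi(\bar x)$ minimizes $F(x,\cdot)$, which proves \eqref{eq:f} and the value of the gap.

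Now let $|\ip u{\bar x}|\le1/8$, $\|x'-x\|\le1/8$ and $\|x'\|\ne1$. Suppose first that $\|x\|\le5/4$. Then $\|x'\|\le3/2$, and $b=\varpi\ip u{\bar x'}$ satisfies $|b|\le1/4$. The derivative of $f$ at $x'$ along $\varpi u$ equals $1$ inside $\mathbb B$. Outside $\mathbb B$ it equals $(1-b^2)/\|x'\|+2b\ge1/8$. Suppose instead that $\|x\|>5/4$. Then $\|\nabla f(x')-2\bar x'\|\le1$ and $\ip{\bar x'}{\bar x}\ge0.9$, so $\ip{\nabla f(x')}{\bar x}\ge0.8$. In each case the bound passes to limits and convex combinations.
\end{proof}

\begin{lemma}[Span inequality]\label{lem:span}
Let $\cR\subset\Omega$ contain the parents of each of its elements, and let $y\in\operatorname{span}\{v_i:i\in\cR\}$. Then $y_\omega=0$ for $\omega\notin\cR$, and
\[
2|\ip{\psi(x)}y|\le A\sum_{i\in\cR}w(x,z_i)|y_i|\qquad\text{for all }x\in\mathbb B .
\]
\end{lemma}
\begin{proof}
The first claim follows from the definition of $v_i$. Write $y=\sum_ic_iv_i$ and $M=\sum_iw(x,z_i)|c_i|$. Reading off coordinate $i$ gives
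\[
\Lambda|c_i|\le|y_i|+A\sum_{i':\,i\in S_{i'}}|c_{i'}|\,w(z_{i'},z_i)\,|I_i| .
\]
Multiply by $w(x,z_i)$ and sum over $i$. Since $w(x,z_i)w(z_{i'},z_i)\le w(x,z_{i'})$, we obtain $\Lambda M\le\sum_iw(x,z_i)|y_i|+ABM$. Here $AB=\Lambda/2$. By \eqref{eq:kernel}, $2|\ip{\psi(x)}y|\le12e^2\nu M$. The result follows because $24e^2<200$.
\end{proof}

\smallskip\noindent\textbf{A simulated oracle.}
The simulation maintains a set $\cR$ of \emph{revealed} pieces and a set of \emph{centers} in $\mathcal Z$. Both are initially empty, and $\cV$ denotes the span of the centers. Write
\[
\cR(z)=\{i\in\cR:\|z_i-z\|\le R\},\qquad\underline t(z)=\max\big(\{-\nu\}\cup\{\min I_i+h:i\in\cR(z)\}\big).
\]
At the $j$-th query $(x,y)$, where $j\le Q$, let $\bar y$ be the projection of $W^\top y$ onto $\operatorname{span}\{v_i:i\in\cR\}$. The set $\cC$ of \emph{candidates} consists of $\cR$ and all pieces with $\|z-\bar x\|\le7h$ and $\tau\le\underline t(z)$. Define
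\[
E(z,\tau)=(\tau-2\nu)\big(2\ip{\psi(z)}{\bar y}-1\big)+A\sum_{i\in\cR}w_0(z,z_i)\,\big|I_i\cap[\tau,\infty)\big|\,|\bar y_i| .
\]
By Lemma \ref{lem:span}, every unrevealed piece satisfies
\begin{equation}\label{eq:E}
P_\omega(\bar x,\bar y)\le E(z,\tau)-11\|\bar x-z\| .
\end{equation}
Equality holds if $\omega$ has generation $j$, parents $\cR(z)$, and the signs of the $\bar y_i$, whatever its interval. Call such a piece \emph{canonical}. Lemma \ref{lem:count} shows that canonical pieces exist for every $(z,\tau)$.

By a fixed rule, select a revealed or canonical maximizer $\omega$ of $P_\omega(\bar x,\bar y)$ over $\cC$. If it is unrevealed, choose its interval as follows, and then add it to $\cR$.
\begin{enumerate}
\item The interval is coarse if fewer than $k$ revealed pieces are located within $2R$ of $z$. Otherwise it is fine.
\item If it is fine and no center lies within $4R$ of $z$, then $z$ becomes a center.
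\item Its midpoint is a point of $\cT$ nearest to $\ip{\Pi_\cV u}z$, using the updated $\cV$.
\end{enumerate}
The simulation returns $Wv_\omega+\nu y$ as the subgradient in $y$. It also returns the value, and the least-norm Clarke subgradient in $x$, of
\[
F^{\cC}(x,y)=\max_{\omega'\in\cC}P_{\omega'}(\bar x,W^\top y)+\frac\nu2\|y\|^2+2\varpi(\|x\|-1)_+ ,
\]
with $\cC$ held fixed. The simulation uses $u$ only through $\Pi_\cV u$.

\begin{lemma}[Counting]\label{lem:count}
At all times, $\sum_{i\in\cR(z)}|I_i|\le B$ for every $z$, and $\dim\cV\le n^{1/4}$.
\end{lemma}
\begin{proof}
When the last coarse piece of $\cR(z)$ was revealed, all the other coarse pieces of $\cR(z)$ lay within $2R$ of it. So $\cR(z)$ contains at most $k$ coarse pieces, and the total length is at most $4\theta k+8\eta Q\le B$. The balls of radius $2R$ about the centers are disjoint, and each contains the locations of at least $k$ revealed pieces. So there are at most $Q/k\le n^{1/4}$ centers.
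\end{proof}

Fix $\kappa>0$ and put $\zeta=\min\{\kappa,h\}/(100\Lambda)$. Let $\mathcal G$ be the event that the following hold.
\begin{itemize}
\item[\textbf{(G1)}] At every query, $\|W^\top y-\bar y\|\le\zeta$.
\item[\textbf{(G2)}] The inequality $|\ip{u-\Pi_\cV u}v|\le\theta\dist(v,\cV)$ holds for $v=\bar x$ and $v=\bar x-z_i$, $i\in\cR$, at every query and at the output. It also holds when $v$ is the location of a newly selected piece, before $\cV$ is updated.
\end{itemize}

\begin{lemma}[The hidden data stay hidden]\label{lem:good}
Run a deterministic algorithm for at most $Q$ queries against the simulation, with $u$ and $W$ independent and uniformly distributed. If $m$ is large enough in terms of $n$, $\Lambda$ and $\kappa$, then $\mathbb P(\mathcal G)\ge0.9$.
\end{lemma}
\begin{proof}
Condition on $W$, on the history and on $\Pi_\cV u$. Then $u-\Pi_\cV u$ is uniform on a sphere of radius at most $1$ in $\cV^\perp$, and the next vector $v$ in (G2) is determined. There are at most $(Q+2)^2$ such vectors. Each violates (G2) with probability at most $2e^{-(\log n)^2/4}$. Since $Q\le n^4$, the total is below $0.05$.

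For (G1), fix $u$. Let $\mathcal E\subset\R^m$ be the span of the past queries $y$ and the vectors $Wv_i$, $i\in\cR$. The history is unchanged if $W$ is replaced by $OW$, where $O$ is orthogonal and fixes $\mathcal E$ pointwise. The conditional law of $W$ is therefore invariant under these maps. When a new query lies outside $\mathcal E$, let $y'$ be its normalized component in $\mathcal E^\perp$. Invariance gives $\E\|W^\top y'\|^2\le\dim H/(m-2Q)$. For large $m$, it follows that $\sum_{y'}\|W^\top y'\|^2\le\zeta^2/4$ with probability at least $0.95$.

The vectors $y'$ are orthonormal. Each query has the form $y=Wv+y''$, where $v$ is in the span of the revealed $v_i$ and $y''$ is in the span of the $y'$. On the event above, $\|W^\top y''\|\le\zeta\|y''\|/2$. Also, $1\ge\|(I-WW^\top)y''\|\ge\|y''\|/2$. Thus $\|W^\top y-v\|\le\zeta$, which implies (G1).
\end{proof}

\begin{lemma}[The simulation is valid]\label{lem:valid}
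On $\mathcal G$, every simulated answer consists of the exact value of $F$, a Clarke subgradient of $F(\cdot,y)$, and a $\kappa$-subgradient of $F(x,\cdot)$ of norm at most $9\Lambda$. Moreover, the output $x$ of the algorithm satisfies $|\ip u{\bar x}|<\nu$.
\end{lemma}
\begin{proof}
By (G2), each orthonormal direction added to $\cV$ has inner product at most $\theta$ with $u$ in absolute value. Hence $\|\Pi_\cV u\|\le\theta n^{1/8}=\nu/2$, and every vector $v$ listed in (G2) satisfies
\begin{equation}\label{eq:typical}
|\ip uv|\le(\nu/2+\theta)\|v\|\le\tfrac23\nu\|v\| .
\end{equation}
This proves the claim about the output. Now fix a query $(x,y)$.

\emph{Step 1: the intervals are correct.} Let $\|z-\bar x\|\le7h$ and $i\in\cR(z)$. By \eqref{eq:typical}, $t(z)=\ip uz$ and
\[
|\ip u{z-z_i}|\le\tfrac23\nu(R+7h)+7h\le\eta .
\]
If $I_i$ is coarse, (G2) places its midpoint within $h+\theta$ of $\ip u{z_i}$. If it is fine, then $z_i$ was within $4R$ of a center, and the bound is $h+4\theta R$. Since $2h+\theta+\eta\le2\theta$ and $2h+4\theta R+\eta\le4\eta$, both cases give
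\begin{equation}\label{eq:cover}
[t(z)-h,t(z)]\subset I_i .
\end{equation}
Thus $\underline t(z)\le t(z)$. By induction over the queries, all candidates are admissible.

\emph{Step 2: only candidates matter.} We show that, at $(\bar x,\bar y)$, the floor and each admissible non-candidate are exceeded by at least $h/2$ by some admissible canonical piece. Fix $z'\in\mathcal Z$ with $\|z'-\bar x\|\le h$. There are three cases.

(a) Let $\omega$ be admissible and unrevealed, with $\|z-\bar x\|>7h$. By Lemma \ref{lem:count} and \eqref{eq:params},
\[
A\sum_{i\in\cR(z)}|I_i||\bar y_i|\le A\sqrt{4\theta B}=20\sqrt{\theta\nu}\le\nu .
\]
Since $\psi$ and $w_0(\cdot,z_i)$ are $\nu^{-1}$-Lipschitz, we get $E(z',\tau)\ge E(z,\tau)-7\|z-z'\|$. Let $\tau'$ be the largest grid point not exceeding $\min\{\tau,t(z')\}$. Then $\tau-\tau'\le\|z-z'\|+h$, and $E(z',\tau')\ge E(z',\tau)-(\tau-\tau')$. Therefore
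\[
E(z',\tau')-11h\ge E(z,\tau)-8\|z-\bar x\|-20h\ge E(z,\tau)-11\|z-\bar x\|+h .
\]
By \eqref{eq:E}, a canonical piece at $(z',\tau')$ exceeds $P_\omega$ by at least $h$.

(b) Let $\omega$ be unrevealed, with $\|z-\bar x\|\le7h$ and $\underline t(z)<\tau\le t(z)$. Then $\tau-h\in\cT$. By \eqref{eq:cover} and the definition of $\underline t$, we have $[\tau-h,\tau]\subset I_i$ for all $i\in\cR(z)$. Lemma \ref{lem:span} and the bound $w_0\ge w-1/n$ give
\[
\frac{E(z,\tau-h)-E(z,\tau)}h=1-2\ip{\psi(z)}{\bar y}+A\sum_{i\in\cR}w_0(z,z_i)|\bar y_i|\ge1-\frac{A\sqrt Q}n\ge\frac12 .
\]
So a canonical piece at $(z,\tau-h)$ exceeds $P_\omega$ by at least $h/2$.

(c) For the floor, put $a=\ip{\psi(\bar x)}{\bar y}$. Lemma \ref{lem:span} gives $4a^2\le A^2Q(1-a^2)\le n(1-a^2)$, so $1-a\ge1/n$. Let $\tau'$ be the largest grid point not exceeding $t(z')$. Then $|\tau'-t(\bar x)|\le2h$, and
\[
E(z',\tau')-11h\ge(t(\bar x)-2\nu)(2a-1)-23h\ge P_0(\bar x,\bar y)+\nu(1-a)-23h .
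\]
The margin is at least $\nu/n-23h\ge h$.

\emph{Step 3: conclusion.} By (G1), replacing $\bar y$ with $W^\top y$ changes each piece, and the floor, by at most $8\Lambda\zeta$. We have $16\Lambda\zeta<\min\{h/2,\kappa\}$. So the maximum defining $P(\bar x,W^\top y)$ is attained only by candidates. There are finitely many pieces, and $|\ip u{\bar x}|<\nu$ by \eqref{eq:typical}. Hence $F=F^\cC$ in a neighborhood of $(x,y)$, which validates the value and the subgradient in $x$. The selected piece is an affine minorant of $P(\bar x,\cdot)$, with gap at most $16\Lambda\zeta$ at $W^\top y$. So $Wv_\omega+\nu y$ is a $\kappa$-subgradient of $F(x,\cdot)$.
\end{proof}

\subsection{Complexity analysis}
\begin{theorem}\label{thm:lower}
Fix $\varpi\in\{-1,1\}$, $\delta,D>0$ and $\lambda\ge0$. There is $n_0$ such that, for all $n\ge n_0$, all $\kappa>0$ and all sufficiently large $m$, the following holds. For every randomized algorithm making at most
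\[
c\,\mathcal Q_n/\log^4n
\]
calls, there are an instance satisfying Assumption \ref{A} and a $\kappa$-oracle for which $\E\mathcal S_\delta(\hat x)>1/200$. The instance has one scenario, $r=0$ and $\Delta=\delta$. The oracle returns exact function values.
\end{theorem}
\begin{proof}
For fixed $(u,W)$, consider the oracle that follows the simulation as long as its answers are valid, and answers exactly afterwards. On $\mathcal G$ it agrees with the simulation, by Lemma \ref{lem:valid}. The output then has $\mathcal S_{1/8}\ge1/8$, by Lemma \ref{lem:value}. Apply Lemma \ref{lem:good} for each random seed of the algorithm and average. For some fixed $(u,W)$, this conclusion holds with probability at least $0.9$ over the seed.

Now replace $F$ by $\frac{4\delta}7F\big(\frac x{8\delta},\frac y{6\delta\Lambda}\big)$, and rescale $\kappa$ accordingly. The new function is $1$-Lipschitz in each variable, and the returned subgradients have norm at most $1$. The set $\cY$ has diameter $12\delta\Lambda$, the modulus of strong convexity is $\nu/(63\delta\Lambda^2)$, and the initial gap is $4\delta/7$. The conclusion becomes $\mathcal S_\delta\ge1/112$, and $0.9/112>1/200$. Assumption \ref{A} holds for
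\begin{equation}\label{eq:Lambda}
\Lambda^2=\min\Big\{\frac{D^2}{144\delta^2},\ \frac\nu{63\lambda\delta}\Big\}.
\end{equation}
For large $n$, this choice satisfies $\nu\le\Lambda\le n$ and $Q\ge c\,\mathcal Q_n/\log^4n$.
\end{proof}

The proof uses $\kappa>0$ to choose among nearly tied pieces according to the history. A simpler instance shows that polynomial dependence on $n$ persists without any oracle error.

\begin{theorem}\label{thm:exact}
Suppose that the oracle reveals $F$ exactly in an arbitrarily small neighborhood of each query. Then the conclusion of Theorem \ref{thm:lower} holds for every randomized algorithm making at most
\[
c\min\Big\{\frac{nD^2}{\delta^2\log^2n},\ \frac{\sqrt n}{\lambda\delta\log n}\Big\}
\]
calls.
\end{theorem}
\begin{proof}
Take $\nu=(\log n)/\sqrt n$ and $\Lambda$ as in \eqref{eq:Lambda}. Put $K=\lfloor\Lambda^2/(25\nu^2)\rfloor$ and $\zeta=\nu/(4K\Lambda)$. Let $a_1,\ldots,a_K\in\R^m$ be a uniformly random orthonormal system, and let $y^*=-K^{-1/2}\sum_ia_i$. In \eqref{eq:instance}, replace $P(\bar x,W^\top y)$ by
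\[
\max\Big\{t(\bar x)-3\nu-\nu\ip{y^*}y,\ \ \Lambda\max_{1\le i\le K}\big(\ip{a_i}y-3i\zeta\big)\Big\}.
\]
At $y^*$ the first entry is at least $-5\nu$, and the second is at most $-5\nu$. So $y^*$ minimizes $F(x,\cdot)$, and Lemma \ref{lem:value} holds for this instance too.

Suppose that the $j$-th query, where $j\le K$, satisfies $|\ip u{\bar x}|<\nu$ and $|\ip{a_i}y|<\zeta$ for all $i\ge j$. The term with index $j$ then exceeds all terms with larger indices. It also exceeds $-\nu$, which is an upper bound for the first entry. Near the query, $F$ is therefore given by a formula involving only $a_1,\ldots,a_j$.

Simulate the algorithm with these formulas as answers. The queries and the output are then independent of $u$, and the $j$-th query depends only on $a_1,\ldots,a_{j-1}$. By concentration on the sphere, for large $n$ and $m$, all the supposed inequalities hold with probability at least $0.9$, together with $|\ip u{\bar x}|<\nu$ at the output. On this event the simulated and actual runs agree. Average and rescale as in Theorem \ref{thm:lower}. The value of $K$ gives the stated bound.
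\end{proof}

\section{Selected applications}\label{sec:app}

In this section, fix $\delta,D,\lambda$, a gap $\Delta\ge\delta$ and an accuracy $\epsilon\le1/200$. Let $\kappa$ be any positive error level allowed by Theorem \ref{thm:upper}.

\subsection{Two-stage stochastic programming}
Take $\varpi=1$. Theorems \ref{thm:upper} and \ref{thm:lower} show that two-stage programs with Lipschitz costs have complexity $\widetilde\Theta(n^{9/8})$ under convex recourse, and $\widetilde\Theta(n^{3/4})$ under strongly convex recourse. The algorithm handles convex first-stage constraints through $r$, and it does not need unique recourse solutions. It makes only $\widetilde O(n^{1/4})$ inner solves in total. Unlike the method of \cite{PK}, it needs gradients of $F$ in $x$, and it solves perturbed versions of the recourse problem.

\subsection{Stochastic minimax optimization}
Take $\varpi=-1$. The same bounds hold for $\min_x\E\{\max_y\hat F(x,y,\xi)\}+r(x)$, where $\hat F=-F$ is Lipschitz and is concave or strongly concave in $y$. The hard instances have one scenario, so the bounds also apply to deterministic nonconvex-concave minimax problems. By Theorem \ref{thm:exact}, the dimension-free guarantees for weakly convex payoffs \cite{Rafique} cannot be extended to Goldstein stationarity of the max-function for all Lipschitz payoffs.

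\section{Conclusions}\label{sec:concl}
Convexity of the lower level does not make its value function as easy to optimize as a Lipschitz function with a gradient oracle. Under arbitrarily small errors in the lower-level subgradients, the price is $n^{9/8}$ up to logarithms, and $n^{3/4}$ under strong convexity. For fixed $\epsilon$ and $\Delta/\delta$, and large $n$, our bounds also match in $D$, $\delta$ and $\lambda$.

Three questions remain open. For exact oracles, we have only placed the optimal exponent in $[1,9/8]$ for convex lower levels and in $[1/2,3/4]$ for strongly convex ones. The optimal dependence on $\epsilon$ and $\Delta/\delta$ is not determined. Finally, the lower bounds use a very large lower-level dimension, and the complexity may be smaller when $m$ is moderate.

\end{document}
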